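# The Price of Permutation Randomization in Nonsmooth Nonconvex Optimization: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonsmooth nonconvex models are usually trained by passes through randomly permuted data, while their dimension-free theory assumes independent samples. This leaves a basic question: *Does permutation randomization preserve the optimal dimension-free convergence rate?* We show that it does not, and we determine its price up to universal constants. For an average of $n$ Lipschitz functions, independent sampling finds a $(\delta,\epsilon)$-Goldstein stationary point with $\Theta(\delta^{-1}\epsilon^{-3})$ samples. A fixed order multiplies this cost by $n$, and on long runs so does a single initial shuffle. Reshuffling at every epoch lowers the factor to $\min\{n^{1/3},\epsilon^{-1}\}$, by means of a new momentum method with delayed bias correction. No optimizer can do better, even with adaptively chosen permutations, unless $n$ is at least of order $\delta^{-1}\epsilon^{-4}$. The worst case over $n$ is therefore $\Theta(\delta^{-1}\epsilon^{-4})$. If only the second moment of the gradients is bounded, it is $\Theta(\delta^{-1}\epsilon^{-5})$.

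## 1 Introduction

Goldstein stationarity [1] is the standard finite-time target for objectives that are merely Lipschitz. Zhang et al. [2] showed that randomized optimizers reach it at a rate independent of the dimension, and Davis et al. [3] obtained this with an ordinary gradient oracle. Cutkosky et al. [4] achieved the rate $O(\delta^{-1}\epsilon^{-3})$ with independent stochastic gradients. Kornowski [5] proved a matching lower bound that holds even for exact gradients. Randomization is essential to these rates. Jordan et al. [6] ruled out dimension-free deterministic optimizers, and the deterministic cost is now known to be exponential in the dimension [7, 8].

Zhang, Zidan, Jahin, Bao and Liu [9] took up the role of randomization through permutations. They asked what permutations add to a gradient-based optimizer and whether they preserve its rate. Their method permutes the coordinates of the iterate, and their analysis gives no oracle complexity bound. We study the same two questions for the permutation used in routine training, namely the order of the data. Our lower bounds allow any further randomization, including coordinate permutations.

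Random reshuffling has been studied extensively for smooth components [10, 11], convex Lipschitz components [12], and smooth components with a nonsmooth regularizer [13]. For smooth convex problems, its guarantees dominate those of stochastic gradient descent [14]. These analyses use smoothness or convexity to control the components already visited in an epoch. Neither property is available here. To our knowledge, the complexity of reshuffling for general Lipschitz components was unknown.

*Our Contributions*: Let $T_0$ denote the optimal cost with independent samples. For $L$-Lipschitz components, we prove the following.

1. **Limitation of Optimizers without Reshuffling (Theorem 3.2).** Every fixed order costs $\Theta(nT_0)$. The same holds for shuffling once when $n\log n\lesssim T_0$, and for any order generated from $o(T_0)$ random bits.

2. **Advantage of Reshuffling (Theorem 4.3).** Fresh random permutations reduce the cost to $O(\min\{n^{1/3},L/\epsilon\}\,T_0)$.

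3. **Permutations Do Not Preserve the Optimal Rate (Theorem 4.4).** That bound is optimal among all optimizers and all rules for choosing permutations, for every $n\lesssim T_0L/\epsilon$. For $n\gtrsim T_0L/\epsilon$ the cost returns to $\Theta(T_0)$.

4. **A Lower Bound for Arbitrary Sampling Orders (Lemma 3.1).** We reduce oracle lower bounds to a combinatorial question about subsequences of the data order.

Several tools come from earlier work. The upper bound uses the online-to-nonconvex conversion [4] and online gradient descent [15]. The lower bound uses randomly rotated chains [16, 17] whose links only some samples reveal [18]. Recording past samples in the iterate is an idea from generalization lower bounds [12, 19]. Theorem 3.2 uses the weighted majority potential [20].

Appendix A proves the results of Section 3, and Appendix B proves those of Section 4.

## 2 Preliminaries

We study
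$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where each $f_i$ is Lipschitz and may be nonsmooth and nonconvex.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $p\in[2,\infty]$ | order of the gradient moment |
| $\nu=1-1/p$ | an exponent in $[1/2,1]$ |
| $T_0=\Delta L^2/(\delta\epsilon^3)$ | cost with independent samples |
| $\phi=\min\{n^{1/(1+2\nu)},(L/\epsilon)^{1/\nu}\}$ | price of reshuffling |
| $c,C$ | small and large universal constants |

**Assumption 2.1.** We have $f(0)-\inf f\le\Delta$, and for almost every $x$,
$$\Big(\frac1n\sum_i\|\nabla f_i(x)\|^p\Big)^{1/p}\le L.$$
For $p=\infty$ this means that every $f_i$ is $L$-Lipschitz. The case $p=2$ is the usual second moment bound.

**Assumption 2.2.** We have $\Delta/(\delta\epsilon)\ge C$ and $L/\epsilon\ge C\log(\Delta/(\delta\epsilon))$.

This assumption allows $\delta$ to be exponentially small in $L/\epsilon$.

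**Definition 2.1** (*Goldstein Stationarity*). Let $\partial_\delta f(x)$ be the convex hull of all Clarke subgradients at points within distance $\delta$ of $x$. We call $x$ *stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\epsilon$.

**Definition 2.2** (*Orders*). An *order* is a sequence $i_1,i_2,\ldots\in[n]$. It is *prescribed* if it is drawn independently of the objective, and *adaptive* if the optimizer chooses it during the run. In a *permutation order*, each successive epoch of $n$ indices is a permutation of $[n]$. *Random reshuffling* uses independent uniform permutations. *Shuffling once* repeats one uniform permutation.

**Definition 2.3** (*Dimension-Free Complexity*). At visit $t$, a randomized optimizer chooses a point. It receives $i_t$, the value of $f_{i_t}$ at that point, and the gradient if it exists. Every visit counts, even if its answer is discarded. The *complexity* of an order is the least $T$ such that, in every dimension, some optimizer outputs a stationary point within $T$ visits with probability at least $2/3$, for every objective satisfying Assumption 2.1.

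Our lower bounds also allow the optimizer to see a prescribed order in advance, and to receive the germ of $f_{i_t}$ at the query point.

**Definition 2.4** (*Gate System*). Put
$$m=\lfloor10^{-7}L^2/\epsilon^2\rfloor,\qquad N=\lfloor10^{-7}\Delta/(\delta\epsilon)\rfloor,$$
so that $mN=\Theta(T_0)$. A gate system defines *admissible* words over $[n]$ recursively. The empty word is admissible. Each admissible word $w$ of length less than $mN$ has a nonempty *gate* $\mathcal S(w)\subseteq[n]$, and $wi$ is admissible exactly when $i\in\mathcal S(w)$.

Let $\beta_s$ be the minimum of $|\mathcal S(w)|/n$ over admissible words of length $s-1$. We require
$$\sum_{s=(b-1)m+1}^{bm}\beta_s^{-2\nu}\le9m\qquad(1\le b\le N).\tag{2}$$
An admissible word of length $mN$ is called *complete*.

## 3 The Limitation of Optimizers without Reshuffling

**Lemma 3.1** (Every Gate System Can Be Enforced). *For every gate system and every $T$, there are a dimension $d$ and a random objective satisfying Assumption 2.1 with the following property. For every optimizer and every order, prescribed or adaptive,*
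$$\mathbb P\big(\text{the output is stationary, and no complete word is a subsequence of }i_1,\ldots,i_T\big)\le\tfrac1{10}.$$

In the construction, each gradient carries a record of the components that led to its discovery. The optimizer cannot use the gradient without presenting that record. A component reveals the next direction only if it belongs to the corresponding gate.

Taking every gate to be $[n]$ gives $\Omega(T_0)$ for every order, in agreement with [5]. If the order has little randomness, the objective can learn it from the record and make the optimizer wait.

**Theorem 3.2** (Limitation of Orders with Little Randomness). *A prescribed permutation order supported on at most $2^{cT_0}$ sequences has complexity $\Theta(nT_0)$. This includes every fixed order, for every $n$. It also includes shuffling once whenever $n\log_2n\le cT_0$.*

For such orders, no optimizer improves by more than a constant factor on computing one full gradient per epoch.

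## 4 Theoretical Analyses of Random Reshuffling

We first recall the conversion of [4]. Fix an integer $M$, and put
$$D=\frac{\delta}{2M},\qquad S=\Big\lceil\frac{24\Delta}{\delta\epsilon}\Big\rceil.$$
The optimizer makes $S$ windows of $M$ updates, starting from $x_0=0$. At update $t$ it chooses an increment $z_t$ with $\|z_t\|\le D$ and sets
$$x_t=x_{t-1}+z_t,\qquad y_t=x_{t-1}+s_tz_t+\xi_t.\tag{3}$$
Here $s_t$ is uniform on $[0,1]$, and $\xi_t$ is uniform in the centered ball of radius $\min\{\delta/2,\Delta/L\}$. Both are drawn afresh. Almost surely, all components are differentiable at $y_t$ and the moment bound holds there.

Write $\nabla_t=\nabla f(y_t)$, and let $\operatorname{proj}$ be the projection onto the centered ball of radius $D$. The output is the starting point of a uniformly random window.

**Lemma 4.1** (Online-to-Nonconvex Conversion, after [4]).

*1) The output is stationary with probability at least $2/3$ if every window satisfies*
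$$\mathbb E\Big[\sum_t\langle\nabla_t,z_t\rangle+D\Big\|\sum_t\nabla_t\Big\|\Big]\le\frac{DM\epsilon}{6}.\tag{4}$$

*2) Suppose that, given $y_t$ and the past, we can obtain an estimate of $\nabla_t$ with second moment at most $L^2$ and bias at most $\epsilon/24$. Then $O(T_0)$ updates suffice.*

**Lemma 4.2** (Bias within an Epoch). *Let $\pi$ be a uniform permutation, and let $y_r$ be a query point of the form (3) chosen before $\pi(r),\ldots,\pi(n)$ are seen. Put*
$$g_r=\frac{n-r+1}{n}\nabla f_{\pi(r)}(y_r),\qquad b_r=\frac1n\sum_{s<r}\nabla f_{\pi(s)}(y_r).$$
*Conditionally on $y_r$ and the past,*
$$\mathbb Eg_r=\nabla f(y_r)-b_r,\qquad \mathbb E\|g_r\|^2\le L^2,\qquad\|b_r\|\le L\Big(\frac{r-1}{n}\Big)^\nu.$$

The components in $b_r$ cannot be queried until the next epoch. Algorithm 1 recovers their contribution then. In the meantime, it pulls the momentum toward an anchor $\bar z$, which limits the damage caused by the delay.

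**Algorithm 1: Reshuffled momentum with delayed correction**

Set $k=\lfloor n^{2\nu/(1+2\nu)}\rfloor$, $M=k\lceil(42L/\epsilon)^2/k\rceil$ and $\eta=D/(5L\sqrt M)$. Each window starts with $\bar z=0$ and consists of $M/k$ phases. A phase takes two epochs.

1. *First epoch, with permutation $\pi$.* Set $z_1=\bar z$. For $r=1,\ldots,k$, apply (3) with increment $z_r$, obtain $g_r$, and set
$$z_{r+1}=\operatorname{proj}\big(z_r-4\eta g_r-(z_r-\bar z)/k\big).$$
Discard the remaining visits.
2. *Second epoch.* Set $\hat b=0$. At each visit, draw a fresh uniform $r\in[k]$ and query at $y_r$. If the visited index $i$ is among $\pi(1),\ldots,\pi(r-1)$, add $(k/n)\nabla f_i(y_r)$ to $\hat b$.
3. Put $H=\sum_rg_r+\hat b$, and replace $\bar z$ by $\bar z^+=\operatorname{proj}(\bar z-\eta H)$.

**Theorem 4.3** (The Advantage of Reshuffling). *Random reshuffling has complexity $O(\phi T_0)$ for every $n$. If $n\ge CT_0(L/\epsilon)^{1/\nu}$, its complexity is $\Theta(T_0)$.*

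The next theorem shows that the discarded visits could not have been put to better use.

**Theorem 4.4** (No Permutation Order Preserves the Optimal Rate). *If $n\le cT_0(L/\epsilon)^{1/\nu}$, every permutation order, prescribed or adaptive, has complexity $\Omega(\phi T_0)$. For $n\ge2$, this remains true if each visit allows any fixed finite number of adaptive queries to the current component.*

Taking $n=\lceil(L/\epsilon)^{2+1/\nu}\rceil$ shows that the worst case over $n$ is $\Theta(T_0(L/\epsilon)^{1/\nu})$. Table 2 collects the two main cases.

**Table 2: Dimension-free complexity, up to universal constants**

| Order | $p=\infty$ | $p=2$ |
|---|---|---|
| Independent samples | $T_0$ | $T_0$ |
| Reshuffling, $n\le cT_0(L/\epsilon)^{1/\nu}$ | $\min\{n^{1/3},L/\epsilon\}\,T_0$ | $\min\{n^{1/2},L^2/\epsilon^2\}\,T_0$ |
| Reshuffling, worst $n$ | $\Delta L^3/(\delta\epsilon^4)$ | $\Delta L^4/(\delta\epsilon^5)$ |
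| Shuffling once, $n\log_2n\le cT_0$ | $nT_0$ | $nT_0$ |
| Fixed order | $nT_0$ | $nT_0$ |

## 5 Conclusion

Fresh permutations are polynomially better than a fixed order or, on long runs, a single shuffle. They are also polynomially worse than independent samples, and no rule for choosing permutations closes the gap.

These are worst-case statements, and we report no experiments. The hard instances have very large dimension, at least exponential in $L^2/\epsilon^2$. Whether polynomial dimension suffices is open. We also locate the drop from $\phi T_0$ to $T_0$ only up to a constant factor in $n$.

## Appendix A

### Proof of Lemma 3.1

We construct an instance with
$$L_0=12,\qquad\Delta_0=102N,\qquad\delta_0=\frac{\sqrt m}{400},\qquad\epsilon_0=\frac1{100\sqrt m}.$$
This suffices. The rescaled components $\frac{\epsilon\delta}{\epsilon_0\delta_0}f_i(\delta_0x/\delta)$ have moment bound $1200\epsilon\sqrt m\le L$ and gap at most $5\cdot10^6N\delta\epsilon\le\Delta$.

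We choose a small $\kappa\in(0,1)$, then a large $R$, then a large $d$. In this proof, $O(\cdot)$ may depend on $n,m,N$, but not on $\kappa,R,d$. Statements about gradients hold almost everywhere.

**Step 1: Blocks and links.** Split $1,\ldots,N$ into $P=\lceil N/m\rceil$ nonempty consecutive *groups* of at most $m$ numbers, labelled $0,\ldots,P-1$. Let $\mathcal I$ be the set of dyadic integer intervals contained in $\{0,\ldots,P-2\}$, including singletons. Put $h=\lceil\log_2(2P)\rceil$ and $\theta=h^{-1/2}$. Assumption 2.2 gives $h^2\le m$.

Each label $\ell$ lies in at most $h$ members of $\mathcal I$. Moreover, $\{0,\ldots,\ell-1\}$ is the disjoint union of a family $\mathcal I_\ell\subseteq\mathcal I$ with at most $h$ members.

A *block* is an ordered list of *links*, and each link has a *depth*.

- Each $b\in[N]$ is a block of $2m$ links. The first $m$ are *gate links*, of depths $(b-1)m+1,\ldots,bm$. The last $m$ are *copy links*, of depth $bm$.
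- Each $I\in\mathcal I$ is a block with one copy link, also denoted $I$. Its depth is $bm$, where $b$ is the last number in group $\max I$.

For a gate link $j$ of depth $s$, define the *entry depth* to be $s-1$, and put $\beta(j)=\beta_s$. For a copy link, the entry depth equals the depth, and $\beta(j)=1$.

Consider all pairs $(j,w)$ in which $w$ is an admissible word whose length is the depth of $j$. Let $Q$ be their number. Draw a uniformly random orthonormal family $\{v_j\}\cup\{u_{j,w}\}$ in $\mathbb R^d$, and define
$$g_{j,w}=v_j+u_{j,w},\qquad a_{j,w}(x)=\langle g_{j,w},x\rangle.$$
Put $\rho_s=\frac14e^{-2s/\kappa}$ and $\tau=\rho_{2m}$. Define
$$r_j^\pm=\big(\max_w(\pm a_{j,w})-\tau\big)_+,\qquad r_j=\max\{r_j^+,r_j^-\}.$$
These functions are $\sqrt2$-Lipschitz, and different links depend on orthogonal subspaces. Call $j$ *dormant* if $r_j=0$.

**Step 2: The common part of the objective.** For $b\in[N]$, define the following averages over its copy links:
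$$q_b=\frac1m\sum_j\min\{r_j,1\},\qquad\sigma_b=\frac1m\sum_j\big(\min\{r_j^+,1\}-\min\{r_j^-,1\}\big).$$
Set
$$A_\ell=100m\ell+\sum_{b\in\text{group }\ell}\sigma_b+\theta\sum_{I\ni\ell}(r_I^+-r_I^-),\qquad A=\min_\ell A_\ell,$$
$$\Psi=\Big(\sum_I(r_I^-)^2\Big)^{1/2},\qquad B=\Psi-A.$$
Orthogonality gives $\|\nabla A_\ell\|^2\le8(1+\theta^2h)=16$. Thus $A$ is $4$-Lipschitz, $\Psi$ is $\sqrt2$-Lipschitz, and $B$ is $6$-Lipschitz. No interval contains $P-1$, so
$$A\le100m(P-1)+\min\{m,N\}\le101N.$$
Consequently $B(0)=0$ and $B\ge-101N$.

We also have $\langle\nabla r_j^\pm(x),x\rangle\in[r_j^\pm,r_j^\pm+\tau]$. Hence $\langle\nabla\Psi,x\rangle\ge0$ and $\langle\nabla A,x\rangle\le A+O(1)$, which gives
$$\langle\nabla B(x),x\rangle\ge-O(1).\tag{A1}$$

**Step 3: Block weights.** Let $b_1,\ldots,b_K$ be the blocks of group $\ell$. For $1\le s\le K+1$, put
$$V_s=(q_{b_{s-1}}-\tfrac14)_+(\tfrac34-q_{b_s})_+,$$
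with the conventions $q_{b_0}=1$ and $q_{b_{K+1}}=0$. At the first $s$ with $q_{b_s}\le1/2$, we have $V_s\ge1/16$. So the unit vector $e^\ell=V/\|V\|$ is well defined.

The map $x\mapsto(q_b)_b$ is $\sqrt{2/m}$-Lipschitz, and $q\mapsto V$ is $\frac32$-Lipschitz. Therefore
$$\|e^\ell(x)-e^\ell(y)\|\le68\|x-y\|/\sqrt m.\tag{A2}$$

Let $W^\ell$ assign weight $e^\ell_s$ to $b_s$ for $s\le K$, and weight $\theta$ to each $I\in\mathcal I_\ell$. If $\ell\le P-2$, it also assigns $\theta e^\ell_{K+1}$ to the singleton block $\{\ell\}$. All other weights are zero.

Fix a Lipschitz $\gamma:\mathbb R\to[0,1]$ that equals $1$ on $[-80,40]$ and vanishes outside $(-90,50)$. Define
$$W=\sum_\ell\gamma(A/m-100\ell)\,W^\ell.$$
At most two terms are nonzero, and $\|W^\ell\|^2\le2$. Hence $\|W\|^2\le8$.

These weights have the following property.

(★) *If $W_b>0$ and the first link of $b$ has entry depth $k>0$, then some link $j$ of depth at least $k$ has $r_j\ge1/4$.*

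To see this, take a label $\ell$ contributing to $W_b$. If $b=b_s$ with $s\ge2$, or $b=\{\ell\}$, the preceding block of the group has $q>1/4$. One of its copy links works.

Otherwise $b=b_1$ or $b\in\mathcal I_\ell$, and $\ell\ge1$. Then $A_{\ell-1}\ge A>100m(\ell-1)+10m$. Some $I\ni\ell-1$ therefore has $r_I^+\ge9m/\sqrt h\ge1$, and its depth is at least $k$.

**Step 4: The components.** If $j$ is the $s$-th link of its block, put
$$\zeta_j=\min\{1,(\kappa\log(r_j/\rho_s))_+\},\qquad\psi_j=(1-\zeta_j)\prod_{j'\text{ earlier in the block}}\zeta_{j'},$$
where $\zeta_j=0$ if $r_j=0$. Telescoping gives $\sum_{j\in b}\psi_j\le1$, with equality if $b$ contains a dormant link.

We next read a word from the query point. For $k\ge1$, let $\mu_k$ be the largest $|a_{j,w}|$ over pairs of depth at least $k$. When $\mu_k>0$, give each such pair the weight
$$\Big(\frac{|a_{j,w}|}{\mu_k}-1+\frac1{4Q}\Big)_+.$$
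The total weight is at least $1/(4Q)$. Normalize, and let $\lambda_k$ be the resulting distribution of the length-$k$ prefix of $w$. Its entries have gradients of size $O(1/\mu_k)$. Let $\lambda_0$ be the point mass at the empty word.

For a link $j$ of entry depth $k$, define
$$H_{i,j}=\begin{cases}\displaystyle\sum_w\lambda_k(w)\,a_{j,w},&j\text{ a copy link},\\[6pt]\displaystyle\sum_{w:\ i\in\mathcal S(w)}\lambda_k(w)\Big(\frac n{|\mathcal S(w)|}\Big)^{1/p}a_{j,wi},&j\text{ a gate link}.\end{cases}$$
Set
$$G_i=\sum_bW_b\sum_{j\in b}\psi_jH_{i,j}=\sum_{j,w}c_{i,j,w}\,a_{j,w},\qquad\Gamma_i=\sum_{j,w}c_{i,j,w}\,g_{j,w}.$$
The coefficients $c_{i,j,w}(x)\ge0$ are obtained by expanding the first sum. Terms with $W_b\psi_j=0$ are zero.

Suppose $W_b\psi_j>0$, where $j$ has position $s$ and entry depth $k>0$. Then some link of depth at least $k$ has $r\ge\rho_{s-1}$. For $s=1$ this is (★). For $s\ge2$ the preceding link works. Hence $\mu_k\ge\rho_{s-1}\ge\tau$, so $G_i$ is well defined and locally Lipschitz.

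We claim that
$$G_i=O(\kappa),\qquad\nabla G_i=\Gamma_i+O(\kappa).\tag{A3}$$
Where $W_b\psi_j>0$, we have $\zeta_j<1$, and so
$$|a_{j,w}|\le r_j+\tau\le2e^{-1/\kappa}\rho_{s-1}\le2\kappa\rho_{s-1}.$$
The factors $W_b$, $\lambda_k$ and the earlier $\zeta_{j'}$ have gradients $O(1/\rho_{s-1})$ there. Their product-rule terms are therefore $O(\kappa)$.

The remaining factor satisfies $\|\nabla\zeta_j\|\le\sqrt2\kappa/r_j$. This gradient vanishes unless $r_j\ge\rho_s\ge\tau$, in which case $|a_{j,w}|\le2r_j$. Its term is also $O(\kappa)$. Finally, a Lipschitz coefficient has zero gradient almost everywhere on its zero set. This proves (A3).

Let $\chi$ equal $1$ on $[0,2]$, equal $0$ on $[3,\infty)$, and be linear in between. The components are
$$f_i(x)=\max\{B(x),\,7\|x\|-R\}-\chi(\|x\|/R)\,G_i(x).$$
The second term of the maximum is active whenever $\|x\|>R$. For large $R$, it is inactive whenever $\|x\|<R/8$.

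**Step 5: Assumption 2.1 holds.** For small $\kappa$, we have $f(0)=0$ and $f\ge-102N$.

Give $[n]$ the uniform measure. The part of $\Gamma_i$ belonging to block $b$ has norm at most $\sqrt2W_b\,\omega_b(i)$. Here $\omega_b$ is a nonnegative combination, of total weight at most one, of the constant $1$ and functions $(n/|\mathcal S|)^{1/p}\mathbf 1_{\mathcal S}$. Thus $\|\omega_b\|_p\le1$.

By orthogonality and the triangle inequality in $L^{p/2}$,
$$\big\|\,i\mapsto\|\Gamma_i\|\,\big\|_p^2\le2\sum_bW_b^2\le16.$$
The moment bound is at most $7+4+O(\kappa)\le12$.

**Step 6: A point with $q_N(x)=0$ is not stationary.** Let $\mathcal B$ be the ball of radius $2\delta_0=\sqrt m/200$ about $x$, and let $\Gamma=\frac1n\sum_i\Gamma_i$.

Consider a direction $z=\sum_jz_jv_j$ with all $z_j\ge0$. Along $z$, each $a_{j,w}$ grows at rate $z_j$. Hence every summand of every $A_\ell$ is nondecreasing, and $\Psi$ is nonincreasing. Averaging over $i$ gives
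$$\langle\Gamma,z\rangle\ge\sum_bW_b\sum_{j\in b}\psi_j\,\beta(j)^\nu z_j\ge0.\tag{A4}$$
If $j$ is not dormant, $r_j^+-r_j^-$ grows at rate at least $z_j$. The same holds for its truncated version in $\sigma_b$ when $0<r_j<1$.

We find such a direction with $\|z\|\le4\sqrt m$ and
$$\langle\Gamma-\nabla B,z\rangle\ge\tfrac18\quad\text{on }\mathcal B.\tag{A5}$$

*Case 1: $\Psi(x)\ge\sqrt m$.* Take $z_I=r_I^-(x)/\Psi(x)$, with all other coefficients zero. For $y\in\mathcal B$,
$$-\langle\nabla\Psi(y),z\rangle=\frac{\sum_Iz_Ir_I^-(y)}{\Psi(y)}\ge\frac{\Psi(x)-2\sqrt2\delta_0}{\Psi(x)+2\sqrt2\delta_0}\ge\frac12.$$
All other contributions to (A5) are nonnegative.

*Case 2: $\Psi(x)<\sqrt m$.* On $\mathcal B$ we have $\Psi\le2\sqrt m$. Cauchy–Schwarz then gives $A_{\ell'}\ge100m\ell'-3m$ for every $\ell'$.

Choose $\ell\in\{0,\ldots,P-1\}$ with $A(x)/m-100\ell\in[-70,30)$. Throughout $\mathcal B$, this quantity lies in $[-71,31]$. Hence $W\ge W^\ell$ on $\mathcal B$, and only labels $\ell'\le\ell$ can attain the minimum defining $A$.

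Set $z_j=e^\ell_s(x)\beta(j)^{-\nu}$ for the links of block $b_s$ in group $\ell$. Set $z_I=1/\theta$ for $I\in\mathcal I_\ell$, and also for $I=\{\ell\}$ if that block exists. All other coefficients are zero. By (2),
$$\|z\|^2\le10m+h(h+1)\le12m.$$

Fix $y\in\mathcal B$ and a minimizing label $\ell'$, so that $\nabla A(y)=\nabla A_{\ell'}(y)$.

If $\ell'<\ell$, take $I\in\mathcal I_\ell$ containing $\ell'$. When $I$ is dormant, it contributes at least $1$ to (A4). Otherwise it contributes at least $1$ to $\langle\nabla A,z\rangle$.

If $\ell'=\ell$, we show that each $s\le K+1$ contributes at least $e_s^\ell(x)e_s^\ell(y)/4$. We may assume this product is positive.

- Let $s\le K$, and suppose $b_s$ has a dormant link. Then its weights $\psi_j$ sum to one, and it contributes at least $e_s^\ell(x)e_s^\ell(y)$ to (A4).
- Let $s\le K$, and suppose $b_s$ has no dormant link. Since $q_{b_s}(y)<3/4$, at least $m/4$ copy links have $0<r_j<1$. Thus $\langle\nabla\sigma_{b_s},z\rangle\ge e_s^\ell(x)/4$.
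- Let $s=K+1$. Since $q_N(x)=0$ and $e^\ell_{K+1}(x)>0$, we have $\ell\le P-2$. The link $\{\ell\}$ contributes at least $e^\ell_{K+1}(y)$ if it is dormant, and at least $1$ otherwise.

By (A2), $\langle e^\ell(x),e^\ell(y)\rangle\ge1/2$. Summing over $s$ proves (A5).

We now pass from $B$ to $f$. If $\|x\|\le R/9$, then (A3) and (A5) give $\langle\nabla f,z\rangle\le-1/10$ on $\mathcal B$.

If $\|x\|>R/9$, use $z'=z-5\sqrt m\,x/\|x\|$. By (A1) and the identity $\langle\Gamma_i(y),y\rangle=G_i(y)$, we have on $\mathcal B$
$$\langle\nabla B,z'\rangle\le\langle\nabla B,z\rangle+O(1/R),\qquad\langle\Gamma,z'\rangle=\langle\Gamma,z\rangle+O(1/R).$$
Where $B$ attains the maximum in $f_i$, we have $\chi=1$, and so
$$\langle\nabla f,z'\rangle\le-\tfrac18+O(\kappa+1/R).$$
Where the other term attains it, (A4) and $\|z\|\le4\sqrt m$ give
$$\langle\nabla f,z'\rangle\le-7\sqrt m+O(\kappa+1/R).$$

In every case, a fixed vector of norm at most $9\sqrt m$ has inner product at most $-1/10$ with almost every gradient in $\mathcal B$. Null sets may be omitted when forming Clarke subgradients [21, Theorem 2.5.1]. Therefore
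$$\operatorname{dist}(0,\partial_{\delta_0}f(x))\ge\frac1{90\sqrt m}>\epsilon_0.$$
Points with $\|x\|>4R$ are not stationary either, whatever the value of $q_N$, because $f=7\|\cdot\|-R$ on $\mathcal B$.

**Step 7: What the optimizer can learn.** Let $\mathcal K_t$ be the set of admissible words that are subsequences of $i_1,\ldots,i_t$. It is closed under taking prefixes. Call $(j,w)$ *known* at time $t$ if $w\in\mathcal K_t$, and let $E_t$ be the span of the known vectors $g_{j,w}$.

Suppose link $j$ has $k$ known words and $(j,w)$ is unknown. Distinct vectors at this link have inner product $1$, and each has squared norm $2$. The orthogonal projection onto $E_t$ is therefore
$$P_{E_t}g_{j,w}=\frac1{k+1}\sum_{w'\text{ known}}g_{j,w'}.$$
Call $x$ *blind* at time $t$ if every unknown pair satisfies
$$|\langle g_{j,w}-P_{E_t}g_{j,w},x\rangle|<\frac{\tau}{4Q}.$$
Blind points form an open set. Since $k+1\le Q$, at a blind point every unknown pair satisfies
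$$\pm a_{j,w}<\Big(1-\frac3{4Q}\Big)\max\Big\{\tau,\ \max_{w'\text{ known}}(\pm a_{j,w'})\Big\}.\tag{A6}$$

So unknown pairs do not affect any $r_j^\pm$. Whenever $\lambda_k$ with $k\ge1$ is used, we have $\mu_k\ge\tau$. By (A6), unknown pairs then neither attain $\mu_k$ nor receive positive weight. Consequently, $B$ and all coefficients $c_{i,j,w}$ are unchanged if we compute them with every unknown $a_{j,w}$ replaced by zero.

With that replacement, each $\lambda_k$ is supported on $\mathcal K_t$. Thus $c_{i_{t+1},j,w}\ne0$ implies $w\in\mathcal K_{t+1}$.

Consider a simulated oracle that makes this replacement when $\|x\|\le4R$, and answers according to $7\|x\|-R$ otherwise. Its answer at visit $t+1$ depends only on vectors known at time $t+1$. It agrees with the true oracle if the query is blind at time $t$ or has norm greater than $4R$.

Fix the optimizer's random seed and any prescribed order. Treat the output as query $T+1$. For each possible value of $i_1,\ldots,i_t$, both its occurrence in the simulation and the next query are determined by the corresponding known vectors.

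Conditionally on those vectors, the law of the remaining vectors is invariant under orthogonal maps fixing $E_t$ pointwise. Each residual $g_{j,w}-P_{E_t}g_{j,w}$ is therefore uniform on a sphere of radius at most $\sqrt2$ in $E_t^\perp$. By Chebyshev's inequality and a union bound, the probability that some query of norm at most $4R$ is not blind is at most
$$\frac{512(T+1)Q^3R^2}{\tau^2(d-Q)}.$$
Choose $d$ so that this is at most $1/10$.

Outside this event, the simulated and true runs coincide. Suppose $\mathcal K_T$ contains no complete word. Then either the output has norm greater than $4R$, or (A6) makes every copy link of block $N$ dormant, so that $q_N=0$. By Step 6, the output is not stationary. ∎

### Proof of Theorem 3.2

For the upper bound, query the same point throughout an epoch to obtain its full gradient, and apply Lemma 4.1.

For the lower bound, let $\Omega$ be the support of the order. For small $c$ we have $|\Omega|\le2^{mN/4}$.

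For a sequence $\omega\in\Omega$ and a word $w$, let $t_\omega(w)$ be the earliest time by which $w$ occurs as a subsequence of $\omega$. Let $Z_\omega(w)$ be the set of indices in the next $\lfloor n/16\rfloor$ positions. Call position $s$ of $w$ *fast* for $\omega$ if $w_s\in Z_\omega(w_1\cdots w_{s-1})$, and let $F_\omega(w)$ count the fast positions. Define
$$\Phi(w)=\sum_{\omega\in\Omega}2^{F_\omega(w)},\qquad\mathcal S(w)=\{i:\Phi(wi)\le\tfrac98\Phi(w)\}.$$
The increments $\Phi(wi)-\Phi(w)$ are nonnegative, and their average over $i$ is at most $\Phi(w)/16$. Markov's inequality gives $|\mathcal S(w)|\ge n/2$, so (2) holds.

For every complete word $w$ and every $\omega\in\Omega$,
$$2^{F_\omega(w)}\le\Phi(w)\le2^{mN/4}(9/8)^{mN}\le2^{mN/2}.$$
At least $mN/2$ positions are therefore not fast. Each of them advances $t_\omega$ by more than $n/16$. So no complete word occurs within $nmN/32$ visits.

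By Lemma 3.1, any optimizer with this budget succeeds with probability at most $1/10$ on some objective. The complexity is therefore $\Omega(nT_0)$. ∎

## Appendix B

We use the following pathwise bound for projected online gradient descent [15]. For convex losses $\ell_t$, step size $\eta$, and every $u$ in the feasible ball,
$$\sum_t\big(\ell_t(z_t)-\ell_t(u)\big)\le\frac{\|z_1-u\|^2}{2\eta}+\frac\eta2\sum_t\|\nabla\ell_t(z_t)\|^2.\tag{B1}$$

### Proof of Lemma 4.1

1) The function $\hat f(x)=\mathbb Ef(x+\xi)$ is continuously differentiable, and $\hat f(0)-\inf\hat f\le2\Delta$. Integrating along the segment in (3) gives
$$\mathbb E\langle\nabla_t,z_t\rangle=\mathbb E[\hat f(x_t)-\hat f(x_{t-1})].$$
Sum (4) over the windows. For a uniformly random window, we obtain
$$\mathbb E\Big\|\frac1M\sum_t\nabla_t\Big\|\le\frac{4\Delta}{S\delta}+\frac\epsilon6\le\frac\epsilon3.$$
All query points of a window lie within $\delta$ of its starting point. Markov's inequality gives the claim.

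2) Let $g_t$ be the estimates. Take $M=\lceil(24L/\epsilon)^2\rceil$ and $\eta=D/(L\sqrt M)$. Start each window with $z=0$, and set $z_{t+1}=\operatorname{proj}(z_t-\eta g_t)$. By (B1),
$$\mathbb E\Big[\sum_t\langle g_t,z_t\rangle+D\Big\|\sum_tg_t\Big\|\Big]\le DL\sqrt M.$$
Replacing $g_t$ by $\nabla_t$ costs at most $DL\sqrt M$ for the martingale noise and $2DM\epsilon/24$ for the bias. This proves (4), and $SM=O(T_0)$. ∎

### Proof of Lemma 4.2

Conditionally, $\pi(r)$ is uniform over the $n-r+1$ unused indices. This gives the formula for the mean and the bound
$$\mathbb E\|g_r\|^2\le\frac1n\sum_i\|\nabla f_i(y_r)\|^2\le L^2.$$
The bound on $b_r$ is Hölder's inequality. ∎

### Proof of Theorem 4.3

**The factor $(L/\epsilon)^{1/\nu}$.** Use only the first $k'=\lceil n(\epsilon/(24L))^{1/\nu}\rceil$ visits of each epoch. By Lemma 4.2, the bias is at most $\epsilon/24$, so Lemma 4.1 requires $O(T_0)$ updates. Update $t$ occurs by visit $tn/k'$, which gives the bound.

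If $n\ge CT_0(L/\epsilon)^{1/\nu}$, all updates fit within the first $k'$ visits, and the cost is $O(T_0)$. Lemma 3.1 with all gates equal to $[n]$ gives the matching lower bound.

**The factor $n^{1/(1+2\nu)}$.** We may assume that this is the smaller factor. Then $k\le L^2/\epsilon^2$ in Algorithm 1, so $M=O(L^2/\epsilon^2)$. The algorithm uses
$$2nSM/k=O(n^{1/(1+2\nu)}T_0)$$
visits. It remains to prove (4).

Consider one phase. The choice of $k$ and Lemma 4.2 give
$$\|b_r\|\le L(k/n)^\nu\le L/\sqrt k.\tag{B2}$$
Given everything up to the end of the first epoch and the second permutation, $\hat b$ is a sum of independent terms. Its mean is $\sum_rb_r$, and its variance is at most
$$\frac{k^2}{n^2}\sum_i\frac1k\sum_r\|\nabla f_i(y_r)\|^2\le kL^2.\tag{B3}$$
In particular, $\mathbb E\|\hat b\|^2\le2kL^2$.

The increments $z_r$ follow online gradient descent, with step size $4\eta$, on the losses
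$$\ell_r(z)=\langle g_r,z\rangle+\frac{\|z-\bar z\|^2}{8\eta k}.$$
Projection is nonexpansive, so $\|z_r-\bar z\|\le4\eta\sum_{s<r}\|g_s\|$. Hence $\mathbb E\|\nabla\ell_r(z_r)\|^2\le4L^2$. Applying (B1) with $u=\bar z^+$ yields
$$\mathbb E\sum_r\Big(\langle g_r,z_r-\bar z^+\rangle+\frac{\|z_r-\bar z\|^2}{8\eta k}\Big)\le\frac{\mathbb E\|\bar z^+-\bar z\|^2}{4\eta}+8\eta kL^2.\tag{B4}$$
Young's inequality and (B2) give
$$\langle b_r,z_r-\bar z\rangle\le\frac{\|z_r-\bar z\|^2}{8\eta k}+2\eta L^2,\qquad\langle\hat b,\bar z-\bar z^+\rangle\le\frac{\|\bar z^+-\bar z\|^2}{4\eta}+\eta\|\hat b\|^2.\tag{B5}$$

The conditional means of $g_r$ and $\hat b$ imply the identity
$$\mathbb E\sum_r\langle\nabla_r,z_r\rangle=\mathbb E\Big[\sum_r\langle g_r,z_r-\bar z^+\rangle+\sum_r\langle b_r,z_r-\bar z\rangle+\langle\hat b,\bar z-\bar z^+\rangle+\langle H,\bar z^+\rangle\Big].$$
Substituting (B4) and (B5), we get
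$$\mathbb E\sum_r\langle\nabla_r,z_r\rangle\le\mathbb E\Big[\langle H,\bar z^+\rangle+\frac{\|\bar z^+-\bar z\|^2}{2\eta}\Big]+12\eta kL^2.$$

The point $\bar z^+$ minimizes $\langle H,z\rangle+\|z-\bar z\|^2/(2\eta)$ over the ball. Thus, simultaneously for all $\|u\|\le D$, the bracket is at most
$$\langle H,u\rangle+\frac{\|u-\bar z\|^2-\|u-\bar z^+\|^2}{2\eta}.$$
Sum this pathwise bound over the phases of a window, and choose $u$ of norm $D$ opposite to $\sum H$. This gives
$$\mathbb E\Big[\sum_t\langle\nabla_t,z_t\rangle+D\Big\|\sum H\Big\|\Big]\le\frac{D^2}{2\eta}+12\eta ML^2\le5DL\sqrt M.$$

Finally, $\sum H-\sum_t\nabla_t$ is the sum of two martingales. Their increments are $g_r+b_r-\nabla_r$ and $\hat b-\sum_rb_r$. By Lemma 4.2 and (B3), each has second moment at most $ML^2$ at the end of the window. The left side of (4) is therefore at most
$$7DL\sqrt M\le DM\epsilon/6.\qquad∎$$

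### Proof of Theorem 4.4

For $n=1$, use the gate system in which every gate is $[n]$. Now let $n\ge2$, and put
$$\varphi=\min\{n^{1/(1+2\nu)},m^{1/(2\nu)}\}=\Theta(\phi),\qquad k=\min\{\lceil n/\varphi\rceil,\lfloor n/2\rfloor\}.$$

Divide the positions of a word into rounds of length $k+2$, the last possibly incomplete. The gates impose two rules.

- Each of the first $k+1$ letters of a round must differ from all earlier letters of that round, and from the immediately preceding letter of the word.
- Letter $k+2$ must repeat one of the first $k$ letters of the round.

Gates of the first kind exclude at most $k\le n/2$ indices, so they have density at least $1/2$. Gates of the second kind have density $k/n$.

We check (2). If $k=\lfloor n/2\rfloor$, every gate has density at least $1/3$, and (2) follows. Otherwise $k\ge n/\varphi$. Any $m$ consecutive positions contain at most $m/k+1$ gates of the second kind. Hence
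$$\sum_s\beta_s^{-2\nu}\le4m+\Big(\frac mk+1\Big)\varphi^{2\nu}\le4m+\frac{m\varphi^{1+2\nu}}n+\varphi^{2\nu}\le6m.$$

Next, $k+2\le4n/\varphi$. The hypothesis gives $n\le c'Nm^{(1+2\nu)/(2\nu)}$, where we may take $c'\le1/16$ by decreasing $c$. Therefore
$$\frac n\varphi=\max\Big\{n^{2\nu/(1+2\nu)},\frac n{m^{1/(2\nu)}}\Big\}\le\sqrt{c'}\,mN\le\frac{mN}4.$$
So $k+2\le mN$, and the number $J$ of full rounds in a complete word satisfies
$$J=\Big\lfloor\frac{mN}{k+2}\Big\rfloor\ge\frac{mN\varphi}{8n}.$$

Every full round repeats an index, whereas an epoch visits each index once. In any occurrence of a complete word as a subsequence, each round therefore ends in a later epoch than the one in which it began. Such an occurrence needs more than
$$Jn\ge mN\varphi/8=\Omega(\phi T_0)$$
visits. This holds for every sequence of permutations, so Lemma 3.1 gives the lower bound for prescribed and adaptive orders.

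If a visit allows several queries, apply Lemma 3.1 to the sequence with one index per query. Adjacent letters of an admissible word are distinct, so they must come from different visits. The same count of visits applies. ∎
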